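# Resolving Mass and the Limits of Latent Distance Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

When balls of radius $t$ have mass at least of order $t^d$, noisy pairwise observations of $n$ latent points determine all their distances to within about $n^{-1/(d+2)}$. We determine how far this improves when any two points at distance $t$ are also told apart by a set of third points of mass at least of order $t^a$, where $0<a<d$. For dense Bernoulli observations with a known, globally bi-Lipschitz link taking values in $[1/4,3/4]$, the minimax uniform error is $n^{-1/(a+2)}\exp(\Theta(\sqrt{\log n}))$ if $a\ge d-1$. It is $n^{-1/(d+1)}$, up to logarithms, if $a<d-1$. The superlogarithmic factor is forced by a tree of twin points and remains when the space is known. The matching estimator uses exhaustive search. For integer $d\ge3$, we deduce that uniformly extendable geodesics change the optimal exponent from $1/(d+2)$ to exactly $1/(d+1)$. In contrast, geodesicity, Ahlfors regularity and a Poincaré inequality together do not change it.

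## 1 Introduction

A latent point can be located only through its relations to other latent points. Anonymous (2026) uses the nearest of these. If every ball of radius $t$ has mass $\gtrsim t^d$, then clusters extracted from the data give uniform distance error $n^{-1/(d+2)}$, up to logarithms. That paper also proves a folding lower bound of order $n^{-1/(d+1)}$, and asks which weak chain, doubling or spectral hypotheses improve the upper bound without smoothness. Some hypothesis is necessary: Huang et al. (2026b) show that $(\log n/n)^{1/(d+2)}$ is optimal under lower mass alone.

Distant points can help too. A point $z$ distinguishes $x$ from $y$ whenever its distances to them differ by a fixed fraction of their separation. Suppose that such points have mass $\gtrsim t^a$ for pairs at distance $t$. An oracle that knew the space and all the other sample points could then locate one point to within $(\log n/n)^{1/(a+2)}$.

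The difficulty is that the resolving points are hidden as well. They must be located more accurately than the pair they resolve, and this calls for resolving points of their own. The dependence can continue through many generations.

**Central question.** How much of the oracle accuracy survives when every point has to be located from the same data?

**Contributions.** We assume a known, globally bi-Lipschitz link. The lower bounds use Bernoulli observations. For dense observations and $0<a<d$, the results are as follows.

1. **The oracle accuracy is unattainable.** On an explicit finite space, every estimator has error at least $n^{-1/(a+2)}e^{c\sqrt{\log n}}$ with constant probability, even if it knows the space.
2. **The example has the right order.** For $a\ge d-1$, an estimator that does not know the space attains $n^{-1/(a+2)}e^{C\sqrt{\log n}}$. We do not claim that it is computationally efficient.
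3. **Improvement stops at the folding scale.** For $a<d-1$, the minimax error is $n^{-1/(d+1)}$ up to logarithms.
4. **Extending geodesics gains one dimension.** Uniform extendability gives $a=d-1$, and the resulting exponent is optimal for integer $d\ge3$. Without it, even a fixed convex body in $\ell_\infty^d$, $d\geq2$, forces error of order $n^{-1/(d+2)}$.

**Why this is more than a change of exponent.** Replacing $d$ by $a$ in the earlier rate gives a false statement, and no power of $\log n$ repairs it.

**Paper organization.** Section 2 defines the model, Section 3 states the results, and Section 4 explains the constructions. Sections 5 and 6 cover prior work and open questions. The appendices contain the proofs.

## 2 Problem formulation and resolving principle

### 2.1 Observation model and assumptions

Let $(\mathcal M,\rho,\mu)$ be a metric probability space of diameter at most one, and let $X_1,\dots,X_n$ be independent with law $\mu$. Given these points, we observe independent variables $Z_{uv}=B_{uv}\widetilde Z_{uv}$, one for each unordered pair. The mask $B_{uv}\sim\mathrm{Bernoulli}(s)$ is independent of everything else, and $\widetilde Z_{uv}-p(\rho(X_u,X_v))$ is centered and 1-subgaussian. Throughout, $s=n^{-\beta}$ for a fixed $\beta\in[0,1)$.

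The link $p:[0,1]\to[-1,1]$ is known and satisfies
$$\ell|t-t'|\le|p(t)-p(t')|\le|t-t'|\tag{1}$$
for some $\ell>0$. Rescaling the data reduces any globally bi-Lipschitz link with subgaussian noise to this form. The *Bernoulli model* is the case where $\widetilde Z_{uv}\in\{0,1\}$ and $p$ takes values in $[1/4,3/4]$.

Fix $\kappa\in(0,1)$ and $c_0\in(0,1]$. We say that $z$ *resolves* $x,y$ if $|\rho(x,z)-\rho(y,z)|\ge\kappa\rho(x,y)$. The class $\mathcal C(d,a)$ consists of the spaces satisfying
$$\mu(B(x,t))\ge c_0t^d\qquad(x\in\mathcal M,\ 0<t\le1),\tag{2}$$
$$\mu\{z:z\text{ resolves }x,y\}\ge c_0\,\rho(x,y)^a\qquad(x,y\in\mathcal M).\tag{3}$$
Balls are open. Estimators know $s,p,d,a,\kappa,c_0$. Constants $c,C$ depend only on $d,a,\kappa,c_0,\ell,\beta$, and $n$ is sufficiently large in terms of these.

The *error* of an estimator is $\max_{u\ne v}|\widehat\rho(u,v)-\rho(X_u,X_v)|$. The *minimax error* $\mathcal E_n(d,a)$ is the infimum of the errors that a single estimator guarantees with probability at least $3/4$ on every space in $\mathcal C(d,a)$.

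### 2.2 Geometric scope

Every point of $B(x,(1-\kappa)\rho(x,y)/2)$ resolves $x,y$. Hence (2) implies (3) with $a=d$ and a smaller constant, and the new range is $a<d$. No doubling, upper mass bound or connectedness is required.

A geodesic space is *$r_0$-extendable* if every shortest path of length at most $r_0$ can be prolonged by $r_0$ beyond its endpoint and remain shortest.

### 2.3 Target scales

Two scales govern the problem:
$$r_{\rm res}=(sn)^{-1/(a+2)},\qquad r_{\rm fold}=(\sqrt s\,n)^{-1/(d+1)}.$$
At $r_{\rm res}$, the observations between one vertex and a resolving set have noise comparable to the distance being resolved. At $r_{\rm fold}$, the same holds for the observations between two balls of minimal mass. When $s=1$, we have $r_{\rm res}\ge r_{\rm fold}$ exactly when $a\ge d-1$.

## 3 Guarantees and limits

### 3.1 Upper bounds

**Theorem 3.1 (Denoising with resolving mass).** *Let $0<a<d$ and assume (1). There is an estimator whose error, on every space in $\mathcal C(d,a)$ and with probability at least $1-1/n$, is at most*
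$$r_{\rm res}\,e^{C\sqrt{\log n}}\ \text{ if }r_{\rm res}\ge r_{\rm fold},\qquad\quad Cr_{\rm fold}\log^2n\ \text{ otherwise.}$$

**Corollary 3.2 (Extendable geodesics).** *Let $d>1$ and assume (1). Error $(sn)^{-1/(d+1)}e^{C\sqrt{\log n}}$ is attainable with probability $1-1/n$ on all $r_0$-extendable geodesic spaces satisfying (2). Here $C$ also depends on $r_0$.*

*This covers closed connected Riemannian $d$-manifolds of diameter at most one, with normalized volume, whose injectivity radius is bounded below and whose volume is bounded above. No curvature bound is needed.*

### 3.2 Information-theoretic limitations

**Theorem 3.3 (Cascade lower bound).** *Let $0<a<d$ and consider the Bernoulli model. For each large $n$ there is a finite space in $\mathcal C(d,a)$ on which every estimator, even one given the space and its measure, has error at least $r_{\rm res}\,e^{c\sqrt{\log n}}$ with probability at least $1/3$.*

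The folding calculation also survives inside $\mathcal C(d,a)$, so both cases of Theorem 3.1 are matched.

**Corollary 3.4 (Minimax error).** *Let $0<a<d$ and consider the Bernoulli model. If $r_{\rm res}\ge r_{\rm fold}$, then*
$$r_{\rm res}\,e^{c\sqrt{\log n}}\le\mathcal E_n(d,a)\le r_{\rm res}\,e^{C\sqrt{\log n}}.$$
*Otherwise $cr_{\rm fold}\le\mathcal E_n(d,a)\le Cr_{\rm fold}\log^2n$.*

The next examples do not depend on $n$. For an integer $k\ge2$, equip the pyramid
$$\Omega_k=\{(t,y)\in[0,1/2]\times\mathbb R^{k-1}:\|y\|_\infty\le t/2\}$$
with the $\ell_\infty$ metric and the uniform measure. It is geodesic and Ahlfors $k$-regular, and as a convex body it satisfies a Poincaré inequality.

Let $\mathbb T$ be the circle of length one. Give $\Omega_k\times\mathbb T$ the sum of the two metrics and the uniform measure. This product is geodesic and Ahlfors $(k+1)$-regular. It is $1/4$-extendable, because a short path can be continued along the circle.

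**Theorem 3.5 (Fixed geodesic examples).** *In the Bernoulli model, on either $\Omega_k$ or $\Omega_k\times\mathbb T$, every estimator has error at least $c_k(sn)^{-1/(k+2)}$ with probability at least $1/3$, even if it knows the space.*

The space $\Omega_d$ shows that geodesicity, Ahlfors regularity and a Poincaré inequality do not improve the exponent $1/(d+2)$. The space $\Omega_{d-1}\times\mathbb T$ shows that the exponent in Corollary 3.2 is optimal for integer $d\ge3$.

**Table 1.** Minimax error in the Bernoulli model with $s=1$. The first row is prior work.

| Assumption in addition to (2) | Error |
|---|---|
| None | $(\log n/n)^{1/(d+2)}$ |
| Geodesic, Ahlfors regular, Poincaré; integer $d\ge2$ | $n^{-1/(d+2)}$ up to logarithms |
| (3), with $a>0$ and $d-1\le a<d$ | $n^{-1/(a+2)}e^{\Theta(\sqrt{\log n})}$ |
| (3), with $0<a<d-1$ | $n^{-1/(d+1)}$ up to logarithms |
| Extendable geodesics; integer $d\ge3$ | $n^{-1/(d+1)+o(1)}$ |

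In the second and last rows, the constants defining the class must admit the example of Theorem 3.5.

## 4 Constructions and proof logic

### 4.1 A cascade of twins

Place two twin points at each node of a tree with branching number $\Lambda$ and depth $J$. Twins at depth $j$ are at distance $\kappa^jR$ and are resolved by the twins at their children. The leaves are heavy enough to resolve themselves.

Put $A=snR^{a+2}$. If the children's twin labels were known, a vertex would receive information of order at most $A$ about its own label. In the opposite direction the information is only $A/\Lambda$. When all labels are hidden, propagation is governed by the geometric mean $A/\sqrt\Lambda$. The leaves generate information $A\kappa^{2J}$ among themselves.

Both quantities can be small with $A\asymp\sqrt\Lambda\asymp\kappa^{-2J}$. The total mass allows $\Lambda^J$ to be a small power of $n$, which gives $J\asymp\sqrt{\log n}$.

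### 4.2 Shrinking the unresolved set

The estimator maintains a dictionary of vertex sets, called probes, and compares fresh vertices through their averages against these probes. Suppose the dictionary locates points to radius $R$ outside an unknown set of mass $\eta$. One round improves that mass to $\eta/\Lambda$ and multiplies the radius by a constant $K$.

The round searches over all ways to repair the current grouping on a fraction $O(\eta)$ of the vertices. The entropy of this repair is shared among all the vertices still unresolved, so the round costs a factor $\Lambda$ in sample size. With $\Lambda=n^{1/J}$, nothing remains unresolved after $J$ rounds. Balancing $n^{1/J}$ against $K^J$ again gives $J\asymp\sqrt{\log n}$.

## 5 Relation to prior work

The model, the passage from clusters to distances and the folding calculation follow Anonymous (2026). Huang et al. (2026b) obtain the sharp rate under lower mass, using equilateral spaces for the lower bound. With fewer atoms, such spaces give only the oracle scale inside $\mathcal C(d,a)$. Their duplicated-cap heuristic is the closest precursor of Theorem 3.5.

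On manifolds with bounded curvature and positive injectivity radius, Huang et al. (2026a) obtain error $(sn)^{-2/(d+5)}$ up to logarithms, given coarse clusters. We borrow their comparison of vertices by the largest difference of cluster averages. They also note that averaging between ideal clusters gives $n^{-1/(d+1)}$. Their curvature bound lets clusters of constant radius serve as probes, whereas our resolving sets have vanishing mass and no prescribed shape. Fefferman et al. (2025) treat unknown links under axioms abstracted from manifolds.

Oracle accuracy is attained in block models with fixed parameters (Abbe & Sandon, 2015) and in one-dimensional localization (Giraud et al., 2021). Theorem 3.3 shows that it fails under (2) and (3). Resolving points come from the theory of metric dimension (Harary & Melter, 1976). Our proofs use Maurey's sampling argument (Pisier, 1981) and information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020).

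## 6 Open questions

1. Can the factor $e^{C\sqrt{\log n}}$ be removed for extendable geodesic spaces? The cascade is not geodesic.
2. What is the optimal constant multiplying $\sqrt{\log n}$ in Corollary 3.4?
3. How much of Theorem 3.1 can be achieved in polynomial time?

## A Notation and probability tools

Write $P(x,y)=p(\rho(x,y))$, $P_{uv}=P(X_u,X_v)$ and $Y=Z/s$. The kernel $P$ is 1-Lipschitz in each argument. For a matrix $F$, let $F(A,T)$ be its average over $A\times T$. Set $\gamma=\ell\kappa$ and $K=40/\gamma$.

### A.1 Concentration

**Lemma A.1 (Weighted averages).** *Condition on the latent points. If fixed weights on unordered pairs satisfy $\sum_e|w_e|\le1$ and $\max_e|w_e|\le1/W$, then for $0<t\le1$,*
$$\mathbb P\Big(\Big|\sum_ew_e(Y_e-P_e)\Big|>t\Big)\le2e^{-csWt^2}.$$

*Proof.* For $|\lambda|\le1$,
$$\mathbb Ee^{\lambda Z_e}\le\exp\{s(e^{\lambda P_e+\lambda^2/2}-1)\}\le\exp\{s\lambda P_e+Cs\lambda^2\}.$$
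The moment generating function of the weighted sum at $\theta$ is therefore at most $\exp\{C\theta^2/(sW)\}$ for $|\theta|\le sW$. Apply Markov's inequality with $\theta=\pm csWt$. ∎

### A.2 Parameters and occupancy

Given $0<r<1/2$ and an integer $J\ge1$, put
$$\Lambda=n^{1/J},\qquad Q=\lceil\log_2(1/r)\rceil,\qquad N=\lfloor n/(8JQ)\rfloor,$$
$$m=\lfloor Nc_0(r/4)^d/4\rfloor,\qquad M=\lfloor Nc_0r^a/24\rfloor.$$
We assume, with $C$ sufficiently large, that
$$M\ge m\ge C\log n,\qquad sm^2r^2\ge C\log n,\qquad sMr^2\ge C(\Lambda+K^{2J})\log^2n.\tag{4}$$
Split the vertices into thirds, and fix $2JQ$ disjoint *blocks* of size $N$ in each third.

For the analysis, take a maximal $r/2$-separated set $\{x_i\}$ and its Voronoi *cells* $C_i$. Then $B(x_i,r/4)\subseteq C_i\subseteq B(x_i,r/2)$. Each cell has diameter at most $r$ and mass at least $4m/N>1/n$.

By Chernoff's inequality and a union bound, the following hold in every block with probability at least $1-n^{-3}$.

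- **(O1)** Each cell $C_i$ contains between $N\mu(C_i)/2$ and $2N\mu(C_i)$ vertices, hence at least $2m$.
- **(O2)** Each pair $x_i,x_j$ at distance at least $r$ is resolved by at least $12M$ vertices.

In the proof of the upper bound we condition on latent points with these properties.

### A.3 Dictionaries

A *dictionary* $\mathcal W$ is a family of vertex sets, called *probes*, each of size at least $M$, with $|\mathcal W|\le\exp(10K^{2J}\log^2n)$. Define
$$h_T(x)=\frac1{|T|}\sum_{v\in T}P(x,X_v),\qquad\delta_{\mathcal W}(x,y)=\max_{T\in\mathcal W}|h_T(x)-h_T(y)|.$$
An empty maximum is zero. Note that $\delta_{\mathcal W}\le\rho$.

The dictionary is *$(R,\eta)$-resolving* if there is a union of cells $\mathcal B$ with $\mu(\mathcal B)\le\eta$ such that
$$x,y\notin\mathcal B\ \text{ and }\ \delta_{\mathcal W}(x,y)\le5r\quad\Longrightarrow\quad\rho(x,y)\le R.$$
A vertex is *fresh* if it belongs to no probe and none of its edges has been examined. For fresh vertices, write $u\sim_{\mathcal W}u'$ if $|Y(u,T)-Y(u',T)|\le3r$ for all $T\in\mathcal W$.

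**Lemma A.2 (Comparing fresh vertices).** *Conditionally on the past, the following holds with probability at least $1-n^{-4}$. Fresh vertices in the same cell are related by $\sim_{\mathcal W}$, and related vertices $u,u'$ satisfy $\delta_{\mathcal W}(X_u,X_{u'})\le5r$.*

*Proof.* By Lemma A.1, $|Y(u,T)-h_T(X_u)|\le r$ for all fresh $u$ and all probes $T$, except with probability $2n|\mathcal W|e^{-csMr^2}$. By (4), this is at most $n^{-4}$. Both conclusions follow from the triangle inequality. ∎

*Remark (Oracle scale).* Suppose the space and all other points are known. One can then use as probes the sampled resolving sets of pairs of centers, keeping the more frequent sign of the difference. There are polynomially many such probes. If $snr^{a+2}\ge C\log n$, all their averages at $u$ are accurate to within $r$ with high probability. Any location matching these averages to within $r$ lies within $O(r)$ of $X_u$. This is the benchmark of Section 1.

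## B One round of refinement

**Proposition B.1 (Refinement).** *Let $r\le R\le\Delta\le2K^JR$ and $0<\eta\le1$. Suppose that $\mathcal W_0$ is $(\Delta,0)$-resolving and $\mathcal W$ is $(R,\eta)$-resolving. From these and two fresh blocks $U,V$, one can construct a dictionary that is $(KR,\eta/\Lambda)$-resolving with conditional probability at least $1-n^{-3}$.*

*Proof.* Assume the conclusions of Lemma A.2 for $\mathcal W$ on $V$ and for $\mathcal W_0$ on $U$. If a search below is infeasible, the procedure returns the empty dictionary. We repeatedly use the fact that a set of size at least $j$ splits into pieces with sizes in $[j,2j]$.

**Step 1: repairable column groups.** Choose a partition $\Pi_0$ of $V$ into $\sim_{\mathcal W}$-cliques with sizes in $[2m,4m]$. One exists by (O1), since each cell is a clique.

Put $b=4N\eta$. Call a partition of $V$ *admissible* if its parts have sizes in $[m,5m]$ and it induces the same partition as $\Pi_0$ after at most $b$ vertices are deleted. There are at most $n^{2b}$ admissible partitions: specify the deleted vertices, and for each of them a representative of its part.

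We claim that some admissible $\Pi^*$ has all parts of latent diameter at most $3R$. Let $E_0$ be the set of vertices of $V$ in the exceptional set of $\mathcal W$, so that $|E_0|\le2N\eta$. Form $E$ by adding to $E_0$ every part of $\Pi_0$ that has more than half its vertices in $E_0$. Then $|E|\le b$. The nonempty sets $G\setminus E$ with $G\in\Pi_0$, called *cores*, have sizes in $[m,4m]$ and diameter at most $R$.

If all vertices of a cell lie in $E$, split them into new parts with sizes in $[m,2m]$. Otherwise, assign the cell's vertices in $E$ to one core that meets the cell. A core together with its assigned vertices has diameter at most $R+2r\le3R$. If a core receives fewer than $m$ vertices, merge them into it. Otherwise, split the received vertices into new parts with sizes in $[m,2m]$. This defines $\Pi^*$, which is used only in the analysis.

**Step 2: a seminorm in which the noise is small.** A *$\Pi$-test* is a union of parts of $\Pi$ with total size in $[M,11M]$. An admissible partition has at most $n^{11M/m}$ tests.

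Put $b'=N\eta/(4\Lambda)$. A *panel* consists of:

- one admissible partition $\Pi$;
- disjoint sets $A_1,\dots,A_t\subseteq U$, each of size at least $m$, with total size $\nu\ge b'$;
- $\Pi$-tests $T_1,\dots,T_t$.

For a $U\times V$ matrix $F$, define
$$\|F\|_*=\max_{\text{panels}}\ \sum_{i=1}^t\frac{|A_i|}{\nu}\,|F(A_i,T_i)|.$$
This is a seminorm, bounded by the entrywise maximum $\|F\|_\infty$. It does not depend on the observations in $U\times V$.

Fix $\nu$. The number of panels, together with a choice of sign for each summand, is at most
$$n^{2b}\,n^{2\nu}\,\big(2n^{11M/m}\big)^{\nu/m}\le\exp\{C\nu(\Lambda+M/m^2)\log n\},$$
because $b=16\Lambda b'\le16\Lambda\nu$. For each such choice, Lemma A.1 applies with $W=\nu M$. It bounds the probability of a deviation larger than $r$ by $2\exp(-cs\nu Mr^2)$. By (4), this exponent dominates the entropy. Summing over $\nu$, we obtain
$$\|Y-P\|_*\le r\tag{5}$$
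with probability at least $1-n^{-4}$. The rest of the proof is deterministic.

**Step 3: fitting the matrix.** Find an admissible $\Pi'$ and a $U\times V$ matrix $P'$ such that:

1. each row $P'_u$ is constant on the parts of $\Pi'$;
2. $\|P'_u-P'_{u'}\|_\infty\le\Delta$ whenever $u\sim_{\mathcal W_0}u'$;
3. $\|Y-P'\|_*\le4R$.

These constraints are feasible. Averaging each row of $P$ over the parts of $\Pi^*$ changes every entry by at most $3R$, so (5) gives the third condition. The second holds because related vertices are within distance $\Delta$. By (5), any solution satisfies $\|P'-P\|_*\le5R$.

From now on let $A_i=\{u\in U:X_u\in C_i\}$. Call $C_i$ *bad* if $|(P'-P)(A_i,T)|>5R$ for some $\Pi^*$-test or $\Pi'$-test $T$.

For either partition, the cells made bad by its tests contain fewer than $b'$ vertices of $U$ in total. Otherwise they would form a panel violating $\|P'-P\|_*\le5R$. By (O1), the bad cells have total mass at most $4b'/N=\eta/\Lambda$.

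**Step 4: a small dictionary.** Let $k=\lceil(\Delta/R)^2\log n\rceil$. For each pair of tuples in $U^k$, form the vector
$$g=\frac1k\sum_{l=1}^k\big(P'_{u_l}-P'_{u'_l}\big).$$
Order the parts of $\Pi'$ by decreasing value of $g$. Let $T_g$ be the shortest initial union of size at least $M$. It is a $\Pi'$-test of size at most $6M$. Writing $g(T)$ for the average of $g$ on $T$, we have
$$g(T_g)\ge g(T)\qquad\text{for all }T\subseteq V\text{ with }|T|\ge6M.\tag{6}$$
Output the family of all the sets $T_g$. Its size is at most $n^{2k}\le\exp(10K^{2J}\log^2n)$, so it is a dictionary.

The rows of $P'$ indexed by $A_i$ differ by at most $\Delta$ in each coordinate. Sample $k$ of them independently and uniformly. By Hoeffding's inequality, their average misses $P'(A_i,\cdot)$ by more than $R$ in some coordinate with probability at most $2Ne^{-2kR^2/\Delta^2}<1$. Hence, for any cells $C_i,C_j$, one of the enumerated vectors satisfies
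$$\|g-P'(A_i,\cdot)+P'(A_j,\cdot)\|_\infty\le2R.\tag{7}$$

**Step 5: separation.** Suppose that $x\in C_i$, $y\in C_j$, neither cell is bad, and $\rho(x,y)>KR$. Then $D=\rho(x_i,x_j)\ge(K-1)R$, so $\gamma D\ge39R$.

By (O2) and (1), after exchanging $x$ and $y$ if necessary, at least $6M$ vertices $v\in V$ satisfy
$$P(x_i,X_v)-P(x_j,X_v)\ge\gamma D.$$
Collect parts of $\Pi^*$ containing such vertices until their union $T$ first has size at least $6M$. Then $T$ is a $\Pi^*$-test. Since the parts have diameter at most $3R$, the same difference is at least $\gamma D-6R$ throughout $T$.

Write $F[T]=F(A_i,T)-F(A_j,T)$. Each row is within $r/2$ of its center, so $P[T]\ge\gamma D-7R$. As neither cell is bad, $P'[T]\ge\gamma D-17R$.

Take $g$ as in (7). Using (7), then (6), then (7) again gives $P'[T_g]\ge\gamma D-21R$. As neither cell is bad, $P[T_g]\ge\gamma D-31R$. Finally, cells have diameter at most $r$, so
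$$h_{T_g}(x)-h_{T_g}(y)\ge\gamma D-33R\ge6R>5r.$$
Thus the output is $(KR,\eta/\Lambda)$-resolving, with the bad cells as its exceptional set. ∎

## C From dictionaries to distances

**Proposition C.1 (Finite-sample bound).** *Under (4), there is an estimator with error at most $5K^Jr/\ell$ with probability at least $1-1/n$.*

*Proof.* Work inside one third of the vertices. The empty dictionary is $(1,0)$-resolving.

Suppose we have a $(\Delta,0)$-resolving dictionary $\mathcal W_0$ with $\Delta\ge2K^Jr$. Put $R_j=K^{j-J}\Delta/2$. The empty dictionary is also $(R_0,1)$-resolving. Starting from it, apply Proposition B.1 $J$ times, keeping $\mathcal W_0$ fixed. The result is $(\Delta/2,1/n)$-resolving. Every cell has mass greater than $1/n$, so its exceptional set is empty.

After at most $Q$ such halvings, using at most $2JQ$ blocks, we have a $(\Delta,0)$-resolving dictionary $\mathcal W$ with $\Delta<2K^Jr$.

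All vertices outside this third are fresh. For each such $u$, let $U_u$ be the set of outside vertices related to $u$ by $\sim_{\mathcal W}$. By Lemma A.2 and (O1), $|U_u|\ge2m$, and all its latent points are within $\Delta$ of $X_u$.

For outside vertices $u,v$, average $Y$ over the off-diagonal pairs of $U_u\times U_v$. These edges have not been examined in this run, and each unordered pair has weight at most $1/m^2$. By Lemma A.1 and (4), all these averages are within $r$ of their means with probability at least $1-n^{-3}$. Each mean is within $2\Delta$ of $P_{uv}$. Projecting onto the range of $p$ and inverting gives error at most $(2\Delta+r)/\ell$.

Run the procedure for each third. Every pair avoids at least one third, and we use the corresponding estimate. There are fewer than $n$ rounds in total, so a union bound finishes the proof. ∎

*Proof of Theorem 3.1.* Both choices of $r$ below satisfy $r_{\rm fold}\le r\le n^{-c}$. Hence $nr^d\ge1/r_{\rm fold}$ grows polynomially, and the first condition of (4) holds because $a<d$. Moreover,
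$$sm^2r^2\asymp\frac{(r/r_{\rm fold})^{2d+2}}{(J\log n)^2},\qquad sMr^2\asymp\frac{(r/r_{\rm res})^{a+2}}{J\log n}.$$

If $r_{\rm res}\ge r_{\rm fold}$, take $J=\lceil\sqrt{\log n}\rceil$ and $r=r_{\rm res}e^{C_1\sqrt{\log n}}$. Since $\Lambda+K^{2J}=e^{O(\sqrt{\log n})}$, condition (4) holds for large $C_1$.

Otherwise $(r_{\rm fold}/r_{\rm res})^{a+2}=n^\epsilon$ for a fixed $\epsilon>0$. Then (4) holds with $J=\lceil2/\epsilon\rceil$ and $r=r_{\rm fold}\log^2n$.

In both cases Proposition C.1 gives the stated error. ∎

*Proof of Corollary 3.2.* Let $0<t=\rho(x,y)\le r_0$, and prolong a shortest path from $x$ through $y$. Consider the balls of radius $t/4$ centered on the prolongation at distances $0,t,\dots,\lfloor r_0/t\rfloor t$ from $y$. They are disjoint, and each of their points $z$ satisfies $\rho(x,z)-\rho(y,z)\ge t/2$. Their total mass is at least $c_0r_04^{-d}t^{d-1}$. For $t>r_0$, the single ball $B(y,t/4)$ gives the same bound.

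Thus (3) holds with $a=d-1$, $\kappa=1/2$ and a smaller constant. Since $r_{\rm res}=(sn)^{-1/(d+1)}\ge r_{\rm fold}$, Theorem 3.1 applies.

A closed manifold with injectivity radius at least $2r_0$ is $r_0$-extendable. By Croke (1980, Proposition 14), a ball of radius $t$ at most half the injectivity radius has volume at least $c_dt^d$, where $c_d>0$ depends only on the dimension. The upper bound on total volume then gives (2). ∎

## D Cascade lower bound

### D.1 Hidden reflections

We use the following case of Polyanskiy & Wu (2020, Theorem 2). Let $\sigma_1,\dots,\sigma_n$ be independent uniform bits. Suppose the observations $Z_{uv}$ are conditionally independent, and $Z_{uv}$ is obtained from $(\sigma_u,\sigma_v)$ through a channel with KL contraction coefficient at most $q_{uv}$. Then
$$I(\sigma_u;\sigma_v\mid Z)\le\pi_{uv}\log2.\tag{8}$$
Here $\pi_{uv}$ is the probability that $u$ and $v$ are connected when each pair $e$ is opened independently with probability $q_e$.

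For a binary-input channel with output laws $\mathsf Q_0,\mathsf Q_1$, the coefficient is (see their Appendix A)
$$\sup_{0<b<1}\ b(1-b)\sum_z\frac{(\mathsf Q_0(z)-\mathsf Q_1(z))^2}{b\mathsf Q_0(z)+(1-b)\mathsf Q_1(z)}.\tag{9}$$

Let $\tau$ be a measure-preserving isometric involution of $\mathcal M$, and set
$$\omega(x,y)=|\rho(x,y)-\rho(x,\tau y)|.$$
Generate the sample as $X_u=\tau^{\sigma_u}X'_u$, where the $X'_u$ are independent with law $\mu$ and independent of the bits.

**Lemma D.1 (Reflection bound).** *Consider the Bernoulli model, condition on $X'$, and put $q_{uv}=\min\{1,4s\,\omega(X'_u,X'_v)^2\}$. If $\pi_{uv}\le1/50$, then every estimator, even one given $X'$, errs on the pair $u,v$ by at least $\omega(X'_u,X'_v)/2$ with conditional probability at least $2/5$.*

*Proof.* The law of $Z_{uv}$ depends only on $\sigma_u\oplus\sigma_v$. Its two possible means lie in $[s/4,3s/4]$ and differ by at most $s\omega$. So (9) is at most $(s\omega)^2/(4\cdot s/16)=4s\omega^2$, and (8) applies.

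Flipping all the bits preserves the law of $Z$, so $\sigma_u$ is independent of $Z$. Therefore
$$I(\sigma_u;\sigma_v\mid Z)=\log2-H(\sigma_u\oplus\sigma_v\mid\sigma_v,Z)\ge I(\sigma_u\oplus\sigma_v;Z).$$
By Pinsker's inequality, any guess of $\sigma_u\oplus\sigma_v$ fails with probability at least $1/2-\sqrt{\pi_{uv}/2}\ge2/5$. A distance estimate with error below $\omega/2$ determines this bit. ∎

### D.2 Proof of Theorem 3.3

**Parameters.** Choose $c_1>0$ with $4c_1^2\log(1/\kappa)<a(1-\beta)/(a+2)$. Put
$$J=\lfloor c_1\sqrt{\log n}\rfloor,\quad\Lambda=\lfloor\kappa^{-4J}\rfloor,\quad H=\frac{2R}{1-\kappa},\quad\theta=(2H)^a,\quad w=\frac\theta\Lambda,$$
where $R$ is determined by
$$snwR^2\sqrt\Lambda=10^{-4}.\tag{10}$$
Then $R^{a+2}\asymp\sqrt\Lambda/(sn)$, so $R=r_{\rm res}e^{\Theta(\sqrt{\log n})}$.

**The measure.** Take a rooted tree of depth $J$. Nodes of depth less than $J-1$ have $\Lambda$ children. Each node of depth $J-1$ has one child, a leaf. Write $|\xi|$ for the depth of a node $\xi$.

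Each node carries two points, the *twins* $(\xi,+1)$ and $(\xi,-1)$. Each twin has mass $w_\xi=w$ at an internal node and mass $w_\xi=\theta$ at a leaf. The children of any internal node therefore have total mass $2\theta$.

The tree has total mass at most
$$4\Lambda^Jw\le4\theta\kappa^{-4J^2}=o(1),$$
because $\theta=n^{-a(1-\beta)/(a+2)+o(1)}$ and by the choice of $c_1$.

Give the nodes distinct binary codes $(b_1(\xi),\dots,b_L(\xi))$ of length $L=O(\log n)$. Add landmarks $o_1,\dots,o_L$ that share the remaining mass equally. Each has mass at least $1/(2L)\ge\theta$.

**The metric.** Set
$$\begin{aligned}
\rho((\xi,+1),(\xi,-1))&=\kappa^{|\xi|}R,\\
\rho((\xi,e),(\zeta,e'))&=H-\tfrac12ee'\kappa^{|\zeta|}R\quad\text{if }\zeta\text{ is a child of }\xi,\\
\rho(o_i,(\xi,e))&=H+(H-R)\,b_i(\xi).
\end{aligned}$$
All other pairs of distinct points are at distance $H$.

Every distance between distinct non-twin points lies in $[H-R/2,\,2H-R]$. The endpoints of this interval have ratio two, so every triangle without a twin pair satisfies the triangle inequality.

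Now consider the twins at $\xi$ and a third point. Their distances to it differ by $\kappa^{|\xi|}R$ if it lies at the parent of $\xi$, by $\kappa^{|\xi|+1}R$ if it lies at a child, and by zero otherwise. Each difference is at most the twin distance, which is the shortest side. Thus $\rho$ is a metric, with diameter less than $2H\le1$.

**Membership in $\mathcal C(d,a)$.** Since $a<d$ and $\Lambda=n^{o(1)}$, every atom has mass at least $w\ge(2H)^d$. Balls of radius at least $2H$ are the whole space. This proves (2).

For (3), it suffices to resolve each pair by a set of mass at least $\theta=(2H)^a$.

- Twins at an internal node are resolved by all points at its children.
- Twins at a leaf resolve themselves.
- A pair containing a landmark is resolved by that landmark.
- Points at different nodes are resolved by a landmark at which their codes differ, since $H-R\ge\kappa(H+R/2)$.

**Subcriticality.** Let $\tau$ exchange every pair of twins and fix the landmarks. This is a measure-preserving isometry. We have $\omega=\kappa^{|\xi|}R$ for two points at $\xi$, and also for a point at $\xi$ and a point at its parent. In all other cases $\omega=0$.

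By (10), $nw\ge n^c$, and in particular the tree has at most $n$ nodes. With probability $1-o(1)$, each node $\xi$ therefore contains between $2$ and $4nw_\xi$ of the points $X'_u$. Condition on such a sample.

Put $\lambda=16snwR^2$. For a vertex $u$ at node $\xi$, let $f(u)=\Lambda^{-|\xi|/2}$. Vertices at landmarks are isolated in the percolation and can be ignored. The sum $\sum_vq_{uv}f(v)/f(u)$ has three contributions.

- The parent contributes at most $4nw\cdot4sR^2\cdot\sqrt\Lambda=\lambda\sqrt\Lambda$.
- The children contribute at most $4n\Lambda w\cdot4sR^2/\sqrt\Lambda=\lambda\sqrt\Lambda$.
- The node itself contributes at most $\lambda$ if it is internal, and at most $\lambda\Lambda\kappa^{2J}\le\lambda\sqrt\Lambda$ if it is a leaf.

By (10), the total is at most $3\lambda\sqrt\Lambda<1/100$. Hence the matrix $q=(q_{uv})$ satisfies $qf\le f/100$.

Take two vertices $u,v$ at the root, where $f=1$. A union bound over paths gives
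$$\pi_{uv}\le\sum_{j\ge1}(q^j)_{uv}\le\sum_{j\ge1}(q^jf)(u)\le\frac1{99}.$$
For this pair $\omega=R$. By Lemma D.1, every estimator has error at least $R/2$ with probability at least $2/5-o(1)$. ∎

## E Folding and pyramid lower bounds

*Proof of Corollary 3.4.* Given Theorems 3.1 and 3.3, it remains to show that $\mathcal E_n(d,a)\ge cr_{\rm fold}$.

Let $t=\epsilon r_{\rm fold}$ and $\chi=\min\{2,1/\kappa\}$. On three points $x,y,o$, set $\rho(o,x)=t$ and $\rho(o,y)=2t$, and let $\rho(x,y)$ be either $t$ or $\chi t$. Give $x$ and $y$ mass $w=(3t)^d$ each, and give $o$ the rest. Both metrics satisfy (2). Both satisfy (3), because $o$ resolves every pair.

Since $nw\to\infty$, with probability $1-o(1)$ each of $x,y$ receives between $1$ and $2nw$ samples. Condition on these assignments. The two observation laws differ on at most $4n^2w^2$ pairs, each contributing KL divergence at most $Cst^2$. The total is at most $C'\epsilon^{2d+2}$.

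For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/5$. Under one of the two metrics, the error is therefore at least $(\chi-1)t/2$ with probability at least $2/5-o(1)$. ∎

*Proof of Theorem 3.5.* Let $\tau(t,y)=(t,-y)$, acting trivially on the circle if it is present. The circle distance cancels in $\omega$, so one calculation covers both spaces.

Put $R=\epsilon(sn)^{-1/(k+2)}$, and let $A\subset\Omega_k$ be the ball of radius $R/16$ around $(R,(R/4)e_1)$. For $x,x'\in A$ we have $\rho(x,x')\le R/8$ and $\rho(x,\tau x')\ge3R/8$. Hence $\omega(x,x')\ge R/4$.

For $x=(t,y)\in A$ and any $z=(t',y')$, we have $\omega(x,z)\le\rho(x,\tau x)\le R$. If $t'\ge6R$, then $t'\ge3t$, and so
$$\|y\pm y'\|_\infty\le(t+t')/2\le t'-t.$$
In that case $\omega(x,z)=0$.

Since $nR^k\to\infty$, with probability $1-o(1)$ two points $X'_u,X'_v$ have pyramid coordinate in $A$, and at most $2n(12R)^k$ points have height below $6R$. A path from $u$ to $v$ requires an open pair at $u$, so
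$$\pi_{uv}\le2n(12R)^k\cdot4sR^2=8\cdot12^k\epsilon^{k+2}.$$
This is at most $1/50$ for small $\epsilon$. By Lemma D.1, the error is at least $R/8$ with probability at least $2/5-o(1)$. ∎
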